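# Asymptotically Optimal Dwell-times for a Class of Planar Area-Preserving Systems using Randomized Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long an agent can track a trajectory without GPS as the disturbance bound $\bar d$ tends to zero, for a class of systems that contains the benchmark of Qureshi et al. The systems are planar and fully actuated, with no bound on the input. The drift is smooth, periodic along the reference, divergence-free and non-affine, and its averaged linearization is elliptic. The disturbance is Lipschitz in the state with a known constant and cannot observe the controller's random choices. The existing dwell-time condition certifies a time $O(\ln(1/\bar d))$, and no deterministic controller exceeds $O(1/\bar d)$. Suppose that a fixed probability of failure is allowed and that the state and parameters are known to within $O(\sqrt{\bar d})$ when GPS is lost. The optimal dwell-time over all controllers is then shown to be $(1+o(1))\ln(1/\bar d)/(h\bar d)$, where $h$ is the Cheeger constant of the convex set of permitted tracking errors. If the disturbance depends on time only, the optimum is $\bar d^{-2+o(1)}$.

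## I. Introduction

An agent that loses GPS must steer by its model until the next fix. Switched-systems methods bound the growth of the resulting error and convert that bound into a maximum dwell-time for the GPS-denied mode [1]. Qureshi et al. [2] lengthen this time by estimating unknown parameters with memory regressor extension (MRE) while GPS is available. For fixed gains, their dwell-time is logarithmic in $1/\bar d$ even with perfect estimates. Because their condition is only sufficient, it does not say how much more is possible.

The benchmark in [2] has two properties that the analysis there does not use: its drift preserves area, and it is not affine. Area preservation limits what an input can achieve. Reachable sets in incompressible flows grow at an isoperimetric rate [3], and an incompressible drift cannot defeat diffusive spreading [4], [5]. Nonlinearity creates an opportunity, since a fast dither changes the effective dynamics without measurements [6], [7].

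Randomness is also known to help open-loop control of linear dynamics. Noise can reduce the top Lyapunov exponent to nearly the normalized trace [8]. Random decoupling makes quantum errors accumulate diffusively [9], and separations between randomized and deterministic quantum control have been proved [10]. These results do not cover the disturbance $d(t,x)$ of [2], which depends on the state and therefore reacts to the dither itself.

In this paper, a randomized dither is designed against such disturbances and is shown to be optimal, including the leading constant. For the benchmark of [2] with error tolerance $\varepsilon\le 3/2$, the results as $\bar d\to0$ are as follows.

| Guarantee | Dwell-time |
|---|---|
| Condition in [2], fixed gains | $O(\ln(1/\bar d))$ |
| Any deterministic controller | at most $\varepsilon/\bar d$ |
| Best randomized controller, disturbance $d(t,x)$ | $(1+o(1))\,\dfrac{\varepsilon}{2\bar d}\ln\dfrac1{\bar d}$ |
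| Best randomized controller, disturbance $d(t)$ | $\bar d^{-2+o(1)}$ |

The last two rows allow a fixed failure probability and arbitrarily large inputs. They assume initial state and parameter errors $O(\sqrt{\bar d})$, and a disturbance that is Lipschitz in $x$ and independent of the controller's random choices.

The main contribution is the third row, which is proved for every system satisfying Assumptions 1–3 below and every bounded convex error set. The upper bounds in the second and fourth rows adapt the known mechanisms of [3]–[5]. To the author's knowledge, the controller and the sharp law are new.

## II. Problem Formulation

Consider the model of [2] in the plane,
$$\dot x=f(t,x)+u+Y(t,x)\theta+d(t,x),\qquad x\in\mathbb R^2,\quad\theta\in\mathbb R^p .$$
Let $x_d$ be the desired trajectory. Put $y=x-x_d$, $u=\dot x_d+v$, and $G(t,y,\theta)=f(t,x_d+y)+Y(t,x_d+y)\theta$. Writing the disturbance as a function of $y$ gives
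$$\dot y=G(t,y,\theta)+v(t)+d(t,y).\tag{1}$$
The error must remain in a bounded open convex set $\Omega\ni0$. GPS is lost at $t=0$, when the agent holds an estimate $\hat\theta$.

**Assumption 1.** $G$ is $C^\infty$ and $P$-periodic in $t$, and $\operatorname{div}_yG=0$ for every $\theta$.

Only the values of $G$ on $\Omega$ affect the exit time. After multiplying its stream function by a cutoff, we may therefore take $G$ to be compactly supported in $y$.

**Assumption 2.** The disturbance is measurable in $t$, satisfies $|d|\le\bar d$, and is $\Lambda$-Lipschitz in $y$ for a known $\Lambda\ge0$. Also, $|\theta-\hat\theta|\le\beta$ and $|y(0)|\le\beta$.

A triple $(d,\theta,y(0))$ satisfying Assumption 2 is called *admissible*. Throughout, $\bar d,\beta\le1$, and $\Lambda$ stays fixed as $\bar d\to0$. The case $\Lambda=0$ describes disturbances that depend on time only. The Lipschitz requirement is an addition to the assumptions of [2].

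The Cheeger constant of $\Omega$ is
$$h=\min_{S\subset\Omega}\frac{\operatorname{perimeter}(S)}{|S|},$$
where $|S|$ denotes area. Let $\mathcal C$ be a minimizer. For a disc of radius $\varepsilon$, $\mathcal C=\Omega$ and $h=2/\varepsilon$ (see [11] for this example and for existence). For $0<\kappa\le1$, let $A_\kappa(t)$ be the mean of $\partial_yG(t,\cdot,\hat\theta)$ over $\kappa\mathcal C$. Let $M_\kappa$ be the monodromy matrix of $\dot z=A_\kappa(t)z$ over one period.

**Assumption 3.** For some $t$, the map $G(t,\cdot,\hat\theta)$ is not affine on $\Omega$. Moreover, $|\operatorname{tr}M_\kappa|<2$ for values $\kappa<1$ arbitrarily close to $1$.

The second condition is the ellipticity condition. It holds whenever $|\operatorname{tr}M_1|<2$.

No measurements arrive during a GPS-denied interval, so any combination of estimator, observer and control law produces an open-loop input there. Accordingly, a *controller* is a random, locally integrable function $v$. Its *risk* on $[0,T]$ is the supremum, over admissible triples, of the probability that $y$ leaves $\Omega$ by time $T$. The disturbance may thus be tailored to the law of $v$, but not to its realization.

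The objective is to find the optimal dwell-time $T^*(\delta)$, the supremum of those $T$ for which some controller has risk at most $\delta$.

## III. Overview

The controller moves the agent rapidly among random offsets $\xi\in\Omega$ drawn from a density $\rho$. The error is then approximately $\xi+e$, where $e$ is the dead-reckoning error. The disturbance sees only this sum, so its average effect on $e$ is the vector field $\int d(t,\xi+e)\rho(\xi)\,d\xi$. The divergence of this field is at most $\bar d\|\nabla\rho\|_{L^1}$, and the infimum of $\|\nabla\rho\|_{L^1}$ over densities in $\Omega$ is $h$.

The remaining effects of the disturbance are removed by randomizing the phase of $e$. This requires two dither sequences that rotate $e$ by different angles and preserve the same circles to high order. With these, $|e|^2$ grows essentially no faster than $(\beta^2+\bar d^2t)e^{h\bar dt}$. Conversely, a disturbance can spread the state over an area of order $\bar d$ and then expand that area at a rate close to $h\bar d$, whatever the input.

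Below, $c$ and $C$ are positive constants that may depend on $G,\hat\theta,\Omega,\Lambda$ and a fixed slack $\gamma>0$. They do not depend on $\bar d$, $\beta$, $T$ or the admissible triple.

## IV. Randomized Dither

A *profile* is a smooth $P$-periodic family of probability densities $\rho_t$ supported in a compact subset of $\Omega$. Its monodromy $M(\rho)$ is that of the linear system with matrix $\int\partial_yG(t,\xi,\hat\theta)\rho_t(\xi)\,d\xi$. By Assumption 1, $\det M(\rho)=1$. The first lemma shows that any nonlinearity lets the dither tune the rotation angle.

**Lemma 1.** *Let Assumptions 1 and 3 hold, let $\gamma>0$, and let $k\ge2$ be an integer. There are profiles $\rho^a$, affine in $a\in[0,a_1]$ with $a_1>0$, such that, with $M(a)=M(\rho^a)$:*

1. *$\|\nabla\rho^a_t\|_{L^1}\le h+\gamma$ for all $a$ and $t$;*
2. *$\operatorname{tr}M'(0)\ne0$;*
3. *$M(0)$ has an eigenvalue $\omega$ that is a primitive $q$th root of unity, with $q>k+1$.*

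*Proof.* Mollify the uniform density on $\kappa\mathcal C$ for a suitable $\kappa$ near $1$. This gives a profile $\rho^\circ$ with $\|\nabla\rho^\circ\|_{L^1}\le h/\kappa<h+\gamma$ and $|\operatorname{tr}M(\rho^\circ)|<2$.

We claim that $\operatorname{tr}M$ is not constant on the convex set of profiles. Suppose it is. The monodromy is analytic on finite-dimensional affine families, so the trace is constant on the affine hull of the profiles as well.

Choose $t_0$ at which $G(t_0,\cdot,\hat\theta)$ is not affine, and set
$$\mathcal B=\Big\{\int\partial_yG(t_0,\xi,\hat\theta)\sigma(\xi)\,d\xi:\ \sigma\in C_c^\infty(\Omega),\ \int\sigma=0\Big\}.$$
This is the span of the differences of the Jacobians at points of $\Omega$, because the two spaces have the same annihilator. It is nonzero and consists of traceless matrices.

Add to $\rho^\circ$ two consecutive short pulses at $t_0$, each of unit integral in time, with zero-mean shapes $\sigma_1$ and $\sigma_2$. The result lies in the affine hull. Letting the pulse widths tend to zero gives
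$$\operatorname{tr}(M^\circ e^{B_2}e^{B_1})=\operatorname{tr}M^\circ\qquad\text{for all }B_1,B_2\in\mathcal B,$$
where $M^\circ$ is the monodromy of $\rho^\circ$ based at $t_0$. Differentiation yields $\operatorname{tr}(M^\circ B_1)=0$ and $\operatorname{tr}(M^\circ B_2B_1)=0$.

Identify $\mathbb R^2$ linearly with $\mathbb C$ so that $M^\circ z=e^{\mathrm i\alpha}z$, where $\sin\alpha\neq0$. The first identity forces each element of $\mathcal B$ to have the form $z\mapsto b\bar z$. The second then reads $\operatorname{Re}(e^{\mathrm i\alpha}b_2\bar b_1)=0$, which excludes $\dim\mathcal B=2$. Hence
$$\partial_yG(t_0,y,\hat\theta)=B_0+\psi(y)B\quad\text{on }\Omega,$$
with $B$ invertible and $\psi$ scalar. Equality of mixed partial derivatives gives $B(\partial_2\psi,-\partial_1\psi)^\top=0$. Thus $\psi$ is constant, contradicting the choice of $t_0$. This proves the claim.

Take a profile $\rho^\bullet$ whose monodromy has a different trace. The function $a\mapsto\operatorname{tr}M((1-a)\rho^\circ+a\rho^\bullet)$ is analytic and nonconstant. On a small interval $(0,a_2)$, its derivative is nonzero, its values lie in $(-2,2)$, and property 1 holds. The rotation angle sweeps out an interval, so it equals a rational multiple of $2\pi$ with reduced denominator $q>k+1$ at some interior point. Move the origin of $a$ to that point. ∎

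A *program* is a function $a(t)\in[0,a_1]$ that is constant on each period. It determines the averaged dynamics
$$\dot e=\int\big[G(t,\xi+e,\theta)-G(t,\xi,\hat\theta)+d(t,\xi+e)\big]\rho_t^{a(t)}(\xi)\,d\xi,\qquad e(0)=y(0).\tag{2}$$
Let $K\subset\Omega$ be a compact convex set containing $0$ and the supports of all $\rho^a_t$. Choose $r>0$ so that the closed $2r$-neighborhood of $K$ lies in $\Omega$.

To implement a program, take a clock step $s<1$ that divides $P$. Draw independent points $\xi_n$ with densities $\rho_{ns}^{a(ns)}$. Let $\xi(t)$ start at $0$, move linearly to $\xi_n$ during $[ns,ns+s^2]$, and rest there until $(n+1)s$. Apply
$$v(t)=\dot\xi(t)-\int G(t,\xi',\hat\theta)\rho_t^{a(t)}(\xi')\,d\xi'.\tag{3}$$

**Lemma 2.** *Given $T,\delta>0$, there is a clock step with the following property. For every program and admissible triple for which $|e|\le r$ on $[0,T]$, the input (3) keeps $y$ in $\Omega$ on $[0,T]$ with probability at least $1-\delta$.*

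*Proof.* The field $H=G(\cdot,\cdot,\theta)+d$ is bounded and Lipschitz in $y$, uniformly over admissible triples. Put $w=y-\xi$. Gronwall's inequality gives $\sup|w-e|\le e^{CT}\sup|I|$ on $[0,T]$, where
$$I(t)=\int_0^t\Big[H(\tau,\xi(\tau)+e(\tau))-\int H(\tau,\xi'+e(\tau))\rho_\tau^{a(\tau)}(\xi')\,d\xi'\Big]d\tau .$$
On the $n$th clock interval, replace $\xi(\tau)$ by $\xi_n$ and freeze the density at time $ns$. This changes the contribution of that interval by $O(s^2)$. Since $e$ is deterministic, the modified contributions are independent, centered and bounded by $Cs$.

Kolmogorov's maximal inequality gives $\sup|I|\le s^{1/4}+Cs(T+1)$, except with probability at most $C(T+1)s^{1/2}$. For small $s$, it follows that $|w|\le2r$, and hence $y\in\Omega$, with the required probability. ∎

## V. Analysis of the Dither Sequences

Switching between two profiles at random would itself pump energy into $e$, because their invariant curves differ. This section constructs two sequences of profiles whose invariant curves agree to order $k$. The argument combines the Birkhoff normal form [12] with a recursion in the spirit of concatenated decoupling [13].

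Identify $\mathbb R^2$ linearly with $\mathbb C$ so that $M(0)z=\omega z$. This changes norms by constant factors and leaves divergences and Jacobian determinants unchanged. Let $g_a(e;\theta)$ be the period map of (2) with $d=0$ and constant program $a$. It is smooth and area-preserving, $g_a(0;\hat\theta)=0$, and its derivative at that point is $M(a)$.

For small $\eta$, write $\theta=\hat\theta+\eta^2\mu$ with $|\mu|\le1$, and define
$$\Phi_j(z)=\eta^{-1}g_{j\eta}(\eta z;\hat\theta+\eta^2\mu),\qquad j\in\{0,1\}.$$
Both maps extend smoothly to $\eta=0$, where they equal $\omega z$, and
$$\Phi_1(z)-\Phi_0(z)=\eta M'(0)z+O(\eta^2).\tag{4}$$
All $O(\cdot)$ estimates in this section hold uniformly in $\mu$, on bounded sets of $z$, together with any fixed number of $z$-derivatives.

Call a smooth family $W(z;\eta,\mu)$ of area-preserving maps *regular* if it is multiplication by a power of $\omega$ at $\eta=0$, and its Taylor coefficient of $\eta^j$ is a polynomial in $z,\bar z$ of degree at most $j+1$ for every $j$. The degree condition says that $\eta W$ is a formal power series in $\eta z$, $\eta\bar z$ and $\eta$. Regularity is therefore preserved by composition and inversion. The maps $\Phi_j$ are regular.

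A *twist* is a regular family of the form $z\mapsto\omega^mze^{\mathrm i\varphi(|z|^2)}$. Here $\varphi$ is real, polynomial in $|z|^2$ and $\eta$, smooth in $\mu$, and zero at $\eta=0$. Twists preserve $|z|$ and are closed under composition.

**Lemma 3.** *There are two binary words $\mathbf w_0,\mathbf w_1$ of the same length $N$, independent of $\eta$ and $\mu$, and a regular family $\Psi=\mathrm{id}+O(\eta)$ that fixes $0$ when $\mu=0$, with the following property. If $\Phi_{\mathbf w}$ denotes the composition of $\Phi_0$ and $\Phi_1$ along $\mathbf w$, then*
$$\Psi^{-1}\circ\Phi_{\mathbf w_j}\circ\Psi=\Gamma_j+O(\eta^k),\qquad\Gamma_j(z)=\omega ze^{\mathrm i\varphi_j(|z|^2)},\tag{5}$$
*where $\Gamma_0,\Gamma_1$ are twists and $\varphi_1-\varphi_0=c_*\eta+O(\eta^2)$ for a constant $c_*\neq0$.*

*Proof.* Say that a regular family has *order $j$* if it differs from a twist by $O(\eta^j)$. Every regular family has order $1$.

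*1) Two ways to raise the order.* Suppose $W$ equals $\omega z$ at $\eta=0$ and has order $j<k$. Write
$$W=\Gamma\circ\big(\mathrm{id}+\eta^jX+O(\eta^{j+1})\big),$$
with $\Gamma$ a twist. The field $X$ is a polynomial of degree at most $j+1$. It is divergence-free because $W$ and $\Gamma$ preserve area.

Let $\mathcal RX(z)=\omega^{-1}X(\omega z)$ and $\langle X\rangle=q^{-1}\sum_{l=0}^{q-1}\mathcal R^lX$. The operator $\mathcal R$ multiplies $z^m\bar z^{m'}$ by $\omega^{m-m'-1}$, and $|m-m'-1|\le j+2<q$. Hence $\langle X\rangle=z\,b(|z|^2)$ for a complex polynomial $b$. Its divergence is $2\operatorname{Re}(\varrho\, b(\varrho))'$ at $\varrho=|z|^2$, so $b$ is purely imaginary. Consequently, $\mathrm{id}+\eta^j\langle X\rangle$ is a twist up to $O(\eta^{j+1})$.

It follows that
$$W^q=\Gamma^q\circ\big(\mathrm{id}+q\eta^j\langle X\rangle+O(\eta^{j+1})\big)\tag{6}$$
has order $j+1$.

The order can also be raised by a change of coordinates. The divergence-free field $S=q^{-1}\sum_{l=0}^{q-1}l\,\mathcal R^lX$ satisfies $\mathcal RS-S=X-\langle X\rangle$, and its flow for time $\eta^j$ is regular. Conjugating $W$ by this flow replaces $X$ with $X+S-\mathcal RS=\langle X\rangle$, which gives order $j+1$. If $W$ fixes $0$ when $\mu=0$, so does this flow.

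*2) The words.* Conjugate $\Phi_0$ in this way $k-1$ times. This gives $\Psi$ such that $A=\Psi^{-1}\circ\Phi_0\circ\Psi$ has order $k$. Define
$$B_1=\Psi^{-1}\circ\Phi_1\circ\Psi,\qquad B_{j+1}=A\circ B_j^q .$$
Each $B_j$ equals $\omega z$ at $\eta=0$. By (6) and induction, $B_j$ has order $j$ for $j\le k$. The map $B_k$ is a word in $A$ and $B_1$ of some length $N\equiv1\pmod q$, in which $B_1$ occurs $q^{k-1}$ times. Let $\mathbf w_1$ be this word, and let $\mathbf w_0$ consist of $N$ zeros. Then (5) holds.

*3) The phases.* For a regular family $W=\omega^m(\mathrm{id}+\eta X+O(\eta^2))$, put $\mathcal A(W)=\langle X\rangle$. This quantity is additive under composition and therefore invariant under conjugation. By (4),
$$\mathcal A(\Gamma_1)-\mathcal A(\Gamma_0)=q^{k-1}\langle\omega^{-1}M'(0)z\rangle .$$
Since $\det M(a)=1$, the map $\omega^{-1}M'(0)$ is traceless. It has the form $z\mapsto\mathrm ic_0z+b_0\bar z$ with $c_0$ real, and its average is $\mathrm ic_0z$. Finally, $\operatorname{tr}M'(0)=2\operatorname{Re}(\mathrm ic_0\omega)$ is nonzero, so $c_0\ne0$. Take $c_*=q^{k-1}c_0$. ∎

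## VI. Controller Design

Fix $\gamma\in(0,1)$ and set
$$\eta=\bar d^{\gamma/11},\qquad k=\lceil11/\gamma\rceil ,$$
so that $\eta^k\le\bar d$. Take the profiles of Lemma 1 and the words of Lemma 3.

Divide time into blocks of length $\ell=NP$. At the start of block $n$, toss an independent fair coin $j_n$. During the block, run the word $\mathbf w_{j_n}$, using $a=0$ for the letter $0$ and $a=\eta$ for the letter $1$. Implement the resulting program by (3), with the clock step that Lemma 2 provides for the horizon $T$ and $\delta=e^{-1/\eta^2}$.

The input is piecewise continuous and bounded on $[0,T]$. It does not depend on the unknown $\theta$. The maps $\Psi$ and $\Gamma_j$ do depend on $\theta$, but they are used only in the analysis.

## VII. Stability Analysis for the Switched System

**Theorem 1.** *Let Assumptions 1–3 hold and fix $\gamma\in(0,1)$. Put $\lambda=(h+\gamma)\bar d$ if $\Lambda>0$, and $\lambda=0$ if $\Lambda=0$. For all sufficiently small $\bar d$, if $T\ge1$ satisfies the dwell-time condition*
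$$(\beta^2+\bar d^2T)\,e^{\lambda T}\le\bar d^{\gamma},\tag{7}$$
*then the controller of Section VI has risk at most $\exp(-\bar d^{-\gamma/11})$ on $[0,T]$.*

*Proof.* Fix an admissible triple. Put $\nu=\bar d/\eta$ and $n_1=\lceil T/\ell\rceil$. Condition (7) gives $\beta\le\eta^2$, so Lemma 3 applies. It also gives $\lambda T\le2\ln(1/\bar d)$. Let $e$ solve (2), and let $z_n=\Psi^{-1}(e(n\ell)/\eta)$. Since $\Psi$ fixes $0$ when $\mu=0$,
$$|z_0|\le C(|y(0)|/\eta+|\mu|)\le C\beta\eta^{-2}.$$

*1) Analysis over one block.* The disturbance term in (2) can be written as $\int d(t,\xi)\rho^{a(t)}_t(\xi-e)\,d\xi$. Its $e$-derivatives of each fixed order are $O(\bar d)$. Its divergence is at most $\lambda$: this follows from Lemma 1 when $\Lambda>0$, and the term is constant in $e$ when $\Lambda=0$.

By (5) and $\eta^k\le\nu$, for $|z_n|\le1$ we have
$$z_{n+1}=\Gamma_{j_n}\big(z_n+\Delta_{n,j_n}(z_n)\big),\qquad\|\Delta_{n,j}\|_{C^k(|z|\le1)}\le C\nu .\tag{8}$$
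The functions $\Delta_{n,0}$ and $\Delta_{n,1}$ are deterministic, since the triple is fixed before any coin is tossed.

The maps $\Psi$ and $\Gamma_j$ preserve area exactly. Liouville's formula therefore gives $\det(I+D\Delta_{n,j})\le e^{\lambda\ell}$, and hence
$$\operatorname{div}\Delta_{n,j}\le\lambda\ell+C\nu^2 .\tag{9}$$

Let $m_n(z)=z\cdot(\Delta_{n,0}(z)+\Delta_{n,1}(z))$, with the real inner product. Write $\mathbb E_n$ for expectation conditional on the coins before block $n$. Then
$$\mathbb E_n|z_{n+1}|^2=|z_n|^2+m_n(z_n)+O(\nu^2).$$
By (9) and the divergence theorem, the mean of $m_n$ over the circle of radius $|z|$ about $0$ is at most $(\lambda\ell+C\nu^2)|z|^2$.

Expand $m_n$ at $0$ to degree $k-1$. On $|z|\le\eta$, the remainder is $O(\nu\eta^k)=O(\nu^2)$. The monomials $|z|^{2m}$ sum to the circular mean, up to the same error. Consequently,
$$m_n(z)\le\lambda\ell|z|^2+Q_n(z)+C\nu^2,\qquad|z|\le\eta .\tag{10}$$
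Here $Q_n$ is a deterministic real polynomial with coefficients $O(\nu)$. It contains only monomials $z^m\bar z^{m'}$ with $m\ne m'$ and $m+m'<k$. Set $Q_n=0$ for $n\ge n_1$.

*2) A Lyapunov function that cancels $Q_n$.* We use the perturbed Lyapunov function method [14]. Define $\Pi F=\tfrac12(F\circ\Gamma_0+F\circ\Gamma_1)$. Since twists preserve $|z|$, the operator $\Pi^l$ multiplies $z^m\bar z^{m'}$ by the $l$th power of
$$\tfrac12\,\omega^{m-m'}\big(e^{\mathrm i(m-m')\varphi_0}+e^{\mathrm i(m-m')\varphi_1}\big).$$
On the unit disc this factor has a bounded gradient. By Lemma 3, for $0<|m-m'|<k$ and small $\eta$, its modulus is
$$\big|\cos\tfrac12(m-m')(\varphi_1-\varphi_0)\big|\le1-c\eta^2 .$$
Thus $\chi_n=\sum_{l\ge0}\Pi^lQ_{n+l}$ satisfies, on the unit disc,
$$\chi_n=Q_n+\Pi\chi_{n+1},\qquad|\chi_n(z)|\le C\nu\eta^{-2}|z|,\qquad|\nabla\chi_n|\le C\nu\eta^{-4}.\tag{11}$$

Define
$$r_0^2=\nu^2\eta^{-6}T+\beta^2\eta^{-4},\qquad\zeta=\frac{\nu}{\eta^2r_0},\qquad V_n=|z_n|^2+\chi_n(z_n)+r_0^2 .$$
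Then $\zeta\le\eta/\sqrt T$, $\nu\le r_0$ and $|z_0|\le Cr_0$. Condition (7) gives
$$r_0^2e^{\lambda T}\le\eta^{-8}(\beta^2+\bar d^2T)e^{\lambda T}\le\eta^3.\tag{12}$$
By (11), $|\chi_n(z)|\le C\zeta r_0|z|$, so $V_n=(1+O(\eta))(|z_n|^2+r_0^2)$.

Suppose $|z_n|\le\eta$. Equations (8) and (11) give $\mathbb E_n\chi_{n+1}(z_{n+1})=\Pi\chi_{n+1}(z_n)+O(\nu^2\eta^{-4})$. Combining this with (10) and the identity in (11) yields
$$\mathbb E_nV_{n+1}-V_n\le\lambda\ell|z_n|^2+C\nu^2\eta^{-4}\le\big(\lambda\ell(1+C\eta)+C\zeta^2\big)V_n .\tag{13}$$
The bound on $|\chi_n|$ also gives
$$|V_{n+1}-V_n|\le C\nu\eta^{-2}(|z_n|+\nu)\le C\zeta V_n .\tag{14}$$

*3) Analysis over the GPS-denied interval.* Stop the process at the first $n$ with $|z_n|>\eta$. Let $U_n=(V_{n+1}-V_n)/V_n$ before this time, and let $U_n=0$ from then on.

We have $n_1\zeta^2\le C\eta^2$ and $\eta\lambda T\le C$. By (13), every partial sum of $\mathbb E_nU_n$ over $n<n_1$ is therefore at most $\lambda T+C$. By (14) and the maximal Azuma–Hoeffding inequality, all corresponding partial sums of $U_n-\mathbb E_nU_n$ are at most $1$, except with probability at most $e^{-c/\eta^2}$.

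Outside this exceptional event, $\ln(1+U_n)\le U_n$ and (12) imply
$$V_n\le CV_0e^{\lambda T}\le C\eta^3$$
for $n\le n_1$, up to and including the stopping time. Hence $|z_n|\le C\eta^{3/2}<\eta$, so the process does not stop by time $n_1$.

Gronwall's inequality within each block now gives $|e(t)|\le C\eta\le r$ on $[0,T]$. Apply Lemma 2 conditionally on the coins. The risk is at most $e^{-c/\eta^2}+e^{-1/\eta^2}$, which is below $e^{-1/\eta}$ for small $\bar d$. ∎

The constants can be taken uniform for estimates in a neighborhood of $\hat\theta$. Indeed, since $\operatorname{tr}M'(0)\ne0$, the implicit function theorem shifts the origin of $a$ so that the eigenvalue $\omega$ is retained. All maps in Section V then vary smoothly with the estimate. Theorem 1 therefore also applies when Assumption 3 holds at the true parameter and the estimate varies with $\bar d$.

## VIII. Limits on the Dwell-time

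The next theorem holds even when the state and parameters are known exactly at $t=0$. No improvement in estimation can overcome it.

**Theorem 2.** *Let Assumption 1 hold, and let $\theta=\hat\theta$ and $y(0)=0$.*

*(a) If a deterministic input keeps $y$ in $\Omega$ on $[0,T]$ for every disturbance $d(t)$ with $|d|\le\bar d$, then $T\le\sqrt{|\Omega|/\pi}\,/\,\bar d$.*

*(b) For every controller and every $T>0$, there is a disturbance $d(t)$ with $|d|\le\bar d$ such that*
$$\Pr\{y\in\Omega\text{ on }[0,T]\}\le\frac{C}{\bar d\sqrt T}.$$

*(c) Let $\Lambda>0$ and $0<\gamma<h$. For all sufficiently small $\bar d$, every controller and every $T>0$, there is an admissible disturbance such that*
$$\Pr\{y\in\Omega\text{ on }[0,T]\}\le C\,\bar d^{-1/2}e^{-(h-\gamma)\bar dT/2}.$$

*Proof.* We use the original Euclidean coordinates. Let $L$ be a Lipschitz constant of $G(t,\cdot,\hat\theta)$, uniform in $t$.

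*1) Deterministic inputs.* Let $s=T/m$. Suppose $y^0$ solves (1) with $d=0$ on $[t_0,t_0+s]$. If $|w|\le\bar ds/(1+Ls)$, then $y^0(t)+(t-t_0)w/s$ solves (1) with a time-only disturbance of size at most $|w|/s+L|w|\le\bar d$.

Starting from $\{0\}$, alternately apply the undisturbed flow for time $s$ and add the closed disc of radius $\bar ds/(1+Ls)$. The resulting compact sets consist of reachable states, so the last one lies in $\Omega$. The flow preserves area. By the Brunn–Minkowski inequality, $\sqrt{|\Omega|}\ge\sqrt\pi\,\bar dT/(1+Ls)$. Letting $m\to\infty$ proves (a).

*2) Spreading the state.* This step is a discrete version of Nash's argument [4]. Fix $s>0$ with $e^{Ls}\le3/2$, and fix a realization of $v$. On successive intervals of length $s$, let $d$ take independent constant values, uniform in the disc of radius $\bar d$. Let $p_n$ be the density of $y(ns)$, and let $E_n=\|p_n\|_{L^2}^2$. We claim that
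$$E_n\le\frac{C}{n\bar d^2},\qquad n\ge1,\tag{15}$$
with $C$ independent of $v$.

Let $\phi_b$ be the area-preserving flow over one interval with $d=b$. The transition matrices of the variational equation are within $1/2$ of $I$. Hence $\|\partial_b\phi_b^{\pm1}(y)\mp sI\|\le s/2$. For each $y$, the maps $b\mapsto\phi_b^{\pm1}(y)$ are therefore diffeomorphisms of the plane that change distances by factors between $s/2$ and $3s/2$. With $R=s\bar d/4$, this gives $E_1\le\sup p_1\le1/(4\pi R^2)$.

Since $p_{n+1}=\mathbb E_b[p_n\circ\phi_b^{-1}]$, for independent copies $b,b'$ we have
$$E_n-E_{n+1}=\tfrac12\,\mathbb E_{b,b'}\int\big|p_n(y)-p_n(\phi_{b'}^{-1}\phi_b(y))\big|^2dy .$$
The event $|b|\le\bar d/2$ has probability $1/4$. For such $b$, the random point $\phi_{b'}^{-1}\phi_b(y)$ has density at least $1/(36\pi R^2)$ on the disc of radius $R$ about $y$. Thus $E_n-E_{n+1}\ge\mathcal D(R)/288$, where $\mathcal D(R)$ is the mean of $\|p_n-p_n(\cdot+w)\|_{L^2}^2$ over $|w|\le R$.

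For every integer $m\ge1$, the triangle inequality and $\int p_n=1$ give
$$m^2\mathcal D(R)\ge\mathcal D(mR)\ge2E_n-\frac{2}{\pi m^2R^2}.$$
Choose $m=\lceil(2/(\pi R^2E_n))^{1/2}\rceil$. Since $E_n\le E_1$, we have $m^2\le8/(\pi R^2E_n)$, and so $\mathcal D(R)\ge\pi R^2E_n^2/8$. It follows that $1/E_{n+1}-1/E_n\ge c\bar d^2$, which proves (15).

By the Cauchy–Schwarz inequality, every measurable set $S$ satisfies
$$\Pr\{y(ns)\in S\mid v\}\le\frac{C\sqrt{|S|}}{\bar d\sqrt n}.\tag{16}$$
Take $S=\Omega$ and $n=\lfloor T/s\rfloor$; the case $T<s$ is trivial. Average over $v$. By Fubini's theorem, some fixed realization of the disturbance satisfies the same bound. This proves (b).

*3) Expanding area.* The continuous max-flow min-cut theorem ([15]; see [11, Theorem 3]) states that $h$ is the supremum of $\inf_\Omega\operatorname{div}F$ over smooth fields $F$ on $\Omega$ with $|F|\le1$. Take a nearly optimal field, replace it by $F(\kappa y)$ with $\kappa<1$ close to $1$, and cut it off outside $\overline\Omega$. This gives a smooth compactly supported field with $|F|\le1$ and $\operatorname{div}F\ge h-\gamma$ on $\Omega$. For small $\bar d$, the field $\bar dF$ is $\Lambda$-Lipschitz.

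Let $n=\lceil1/\bar d\rceil$ and $T_1=ns$. The claim is trivial for $T\le T_1$. Otherwise, use the disturbance of step 2 until $T_1$, and use $d=\bar dF(y)$ afterwards.

For fixed $v$, let $S$ be the set of states at time $T_1$ whose trajectories stay in $\Omega$ until $T$. On $S$, the flow from $T_1$ to $T$ has Jacobian determinant at least $e^{(h-\gamma)\bar d(T-T_1)}$. Since $\bar dT_1$ is bounded,
$$|S|\le Ce^{-(h-\gamma)\bar dT}.$$
Substitute this into (16), average over $v$, and fix a realization of the disturbance as before. This proves (c). ∎

The two theorems combine to give the main result.

**Theorem 3.** *Let Assumptions 1–3 hold, fix $\delta\in(0,1)$, and let $\bar d\to0$.*

*(a) If $\Lambda>0$ and $\beta=O(\sqrt{\bar d})$, then*
$$T^*(\delta)=(1+o(1))\,\frac{\ln(1/\bar d)}{h\,\bar d}.$$

*(b) If $\Lambda=0$ and $\beta=O(\bar d^{\,b})$ for some $b>0$, then $T^*(\delta)=\bar d^{-2+o(1)}$.*

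*Proof.* For (a), take $T=(1-2\gamma)\ln(1/\bar d)/((h+\gamma)\bar d)$ with $\gamma$ small. The left side of (7) is $O(\bar d^{2\gamma}\ln(1/\bar d))$, so Theorem 1 gives a controller whose risk tends to $0$. At $T=(1+\gamma)\ln(1/\bar d)/((h-\gamma)\bar d)$, Theorem 2(c) shows that every controller has risk at least $1-C\bar d^{\gamma/2}$. Let $\gamma\to0$.

For (b), the value $T=\bar d^{\gamma-2}/2$ satisfies (7) for small $\bar d$ whenever $\gamma<2b$. Theorem 2(b) gives $T^*(\delta)\le C/((1-\delta)\bar d)^2$. Again let $\gamma\to0$. ∎

## IX. Example

The benchmark of [2] has drift $(x_2,\ (1-\theta_1)x_1-\theta_2x_1^3)$, parameter $\theta=(1,\tfrac12)$, and reference $x_d(t)=(\sin2t,\ 2\cos2t)$. Let $\Omega$ be the disc of radius $\varepsilon\le3/2$.

The drift is divergence-free for every parameter, so Assumption 1 holds with $P=\pi$. It is not affine because $\theta_2\ne0$. Averaging its Jacobian over the disc of radius $\kappa\varepsilon$ gives Hill's equation
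$$\ddot z+Q(t)z=0,\qquad Q(t)=\tfrac32\sin^22t+\tfrac38\kappa^2\varepsilon^2 .$$

Lyapunov's criterion [16] states that if $Q$ is positive, continuous and $\tau$-periodic with $\tau\int_0^\tau Q<4$, then the trace $D$ of the monodromy over $[0,\tau]$ satisfies $|D|<2$. Here $\tau=\pi/2$, and
$$\tau\int_0^\tau Q\le\frac{\pi^2}{4}\Big(\frac34+\frac{27}{32}\Big)<3.94 .$$
Since $\operatorname{tr}M_\kappa=D^2-2$, we have $|\operatorname{tr}M_\kappa|<2$ unless $D=0$. The discriminant $D$ is a nonconstant entire function of the constant added to $Q$ [16]. It therefore vanishes for only finitely many $\kappa\in(0,1]$, and Assumption 3 holds.

Theorem 2(a) and Theorem 3, with $h=2/\varepsilon$, now give the last three rows of the table in Section I. For comparison, the GPS-denied time permitted by [2, Theorem 2] is, in the notation of that paper, at most
$$\frac1{\underline k_u}\ln\Big(1+\frac{2L_1\underline k_uV_u}{\bar d^2}\Big),$$
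which gives the first row.

## X. Discussion

For the systems considered here, the results show where further learning stops helping. The MRE estimator of [2] has an ultimate error bound of order $\bar d$ under its excitation assumption. By Theorem 3(a), an error of order $\sqrt{\bar d}$ already permits the same leading dwell-time as exact knowledge. The remaining improvement comes from the input applied while GPS is denied.

The nonlinearity in Assumption 3 is necessary. Suppose $G(t,\cdot,\hat\theta)$ is affine on $\Omega$ for every $t$, and extend it affinely. The displacements of $y(T)$ caused by time-only disturbances then form a convex set that does not depend on $v$. By step 1 of the proof of Theorem 2, this set has area at least $\pi\bar d^2T^2$, so it contains a segment of length $\bar dT$. Choose at least $\bar dT/\operatorname{diam}\Omega$ points of this segment, spaced $\operatorname{diam}\Omega$ apart. For each realization of $v$, at most one of the corresponding disturbances leaves $y(T)$ in $\Omega$. Hence $T^*(\delta)\le\operatorname{diam}\Omega/((1-\delta)\bar d)$, and both conclusions of Theorem 3 fail.

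The guarantee is probabilistic, as Theorem 2(a) requires of any dwell-time beyond order $1/\bar d$. The risk in Theorem 1 is smaller than every power of $\bar d$, but it accumulates over repeated intervals. The controller also uses long words and very large, fast inputs. It establishes the limit of achievable performance, and no numerical improvement is claimed at the level $\bar d=1.5$ simulated in [2].

## XI. Conclusion

Under Assumptions 1–3, with initial errors $O(\sqrt{\bar d})$ and a fixed risk, the optimal GPS-denied dwell-time against state-dependent disturbances is asymptotic to $\ln(1/\bar d)/(h\bar d)$. The constant depends only on the shape of the permitted error set. This time exceeds that of every deterministic controller by an unbounded factor.

Open questions include the corresponding law under input constraints or in higher dimensions, and whether the $o(1)$ in the exponent can be removed for time-only disturbances.
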